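\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathsf{FairRegret}_T}
\newcommand{\UCB}{\textsc{Fair-UCB}}
\newcommand{\PRUNE}{\textsc{Fair-Prune}}

\title{\bf Fair Personalization Has Polylogarithmic Regret\\ on Almost Every Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness constraints keep a bandit algorithm from showing each user a single kind of content. Known logarithmic regret bounds under such constraints treat one user at a time, and for polytopes they depend on a gap that typically vanishes in a large population. Even without constraints, logarithmic regret for contextual bandits has required gap, margin or diversity assumptions. We show that polylogarithmic regret needs none of these outside a small set of instances. Let an adversary choose the population, a convex constraint set for each user, and the rewards. Then shift the mean reward of each item once, by a random offset of size $\sigma$ common to all users. For every reward class of small eluder dimension and metric entropy, the usual optimistic algorithm has expected regret $\mathrm{polylog}(T)/\sigma$. It solves one linear program per step and does not know $\sigma$. In particular, LinUCB with an intercept has polylogarithmic regret for every context distribution and almost every parameter. The bound is optimal up to logarithms for finitely many user types and laminar groups, and a second algorithm has the optimal dependence on the dimension of a linear model. Random arrivals are essential: if users come in a fixed order, the optimal rate is $T^{1/3}$ up to logarithms.
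\end{abstract}

\section{Introduction}
A platform that personalizes a feed must learn what its users like while it serves them. Left alone, a bandit algorithm ends up showing each user one kind of content. Celis, Kapoor, Salehi and Vishnoi \cite{CKSV} proposed to prevent this by bounding the probability of each group of content, for every user and at every step. They sought algorithms that respect these bounds, run fast, and lose little reward. Their regret bounds are polylogarithmic in the horizon $T$. However, they are proved for each user type separately, and they grow with the inverse of the gap $\gamma$ between the two best vertices of the constraint polytope.

These restrictions matter most when there is a lot to personalize. Suppose that tastes vary continuously over a connected population and that two users have different optimal feeds. Then some user between them is indifferent, and the gap is zero. Curved constraints, such as a lower bound on entropy, have no gap either. The general guarantee that remains is of order $\sqrt T$. The same obstacle appears in unconstrained contextual bandits, where faster rates have been proved only by restricting the population. \emph{Is $\sqrt T$ the typical cost of learning a fair personalized feed, or only the cost on exceptional instances?}

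We show that it is exceptional. We leave the population and the constraints arbitrary, and assume only that the overall appeal of each item has not been tuned to precision finer than $\sigma$. The regret of optimism is then polylogarithmic in $T$ and linear in $1/\sigma$. For laminar groups, and in the unconstrained case, our bound is, up to logarithms, the one that would hold if \emph{every} user had a gap of $\sigma$.

The main algorithm is standard, and our contribution is its analysis. A random offset makes near-ties rare, but this observation alone gives only $T^{1/3}$. The further step is to show that what the algorithm needs to know about nearly indifferent users can usually be learned for free, from users to whom the item should be shown anyway. Earlier analyses assume a property of this kind. We prove that it holds on average for every population, by running a potential argument along the offset of an item.

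\section{Constrained Bandits and Personalization}
There are $k$ items and a set $\cS$ of contexts, or user types. Each context $s$ has a nonempty compact convex set $\cC_s\subseteq[0,1]^k$ of fair exposure vectors. At step $t=1,\dots,T$, where $T\ge2$, the algorithm sees $s_t$ and picks $p^t\in\cC_{s_t}$. Using fresh randomness, it displays a set $A_t$ that contains item $a$ with probability $p^t_a$. It observes the reward of each displayed item. This is an unknown mean $\mu_a(s_t)\in[0,1]$ plus centered $1$-subgaussian noise. Given the means and contexts, the noise is independent across steps and items.

In \cite{CKSV} one item is displayed, and for groups $G_1,\dots,G_g\subseteq[k]$ the constraint set is
\begin{equation}\label{eq:groups}
\Big\{p\ge0:\ \sum_a p_a=1,\quad \ell_i\le\sum_{a\in G_i}p_a\le u_i\ \text{ for all } i\Big\}.
\end{equation}
Our setting also allows slates, nonlinear constraints, and bounds that vary by user. Taking $\cC_s$ to be the simplex gives the ordinary contextual bandit. We call a linear optimization over $\cC_s$ an LP.

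Let $h_s(\nu)=\max_{p\in\cC_s}\ip{\nu}{p}$. The \emph{loss} of $p$ at $s$ is $h_s(\mu(s))-\ip{\mu(s)}{p}\in[0,k]$. Let $r_t$ be the loss of $p^t$ at $s_t$, and let $\Reg=\sum_t r_t$. All maps, including tie-breaking rules, are assumed measurable.

\section{Our Model}
\paragraph{Smoothed instances.}
An instance is \emph{$\sigma$-smoothed} if
\[
\mu_a(s)=f_a(s)+b_a ,
\]
where the $f_a$ are fixed functions, the random vector $b\in\mathbb R^k$ is independent of the contexts, and each $b_a$ has conditional density at most $1/\sigma$ given the other offsets. For example, the offsets may be independent and uniform on $[0,\sigma]$. They are drawn once, before the first step. The algorithm knows none of $f$, $b$ and $\sigma$. Assumptions on $\mu$ must hold for almost every draw of $b$, and expectations include this draw.

Unless we say otherwise, the sequence $s_1,\dots,s_T$ is \emph{exchangeable}. This covers independent draws from any unknown distribution, and any fixed list of users in random order.

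\paragraph{Complexity of the rewards.}
A \emph{width function} assigns a number $w(s;B)\in[0,1]$ to a context $s$ and a finite multiset $B$ of contexts. It does not increase when $B$ grows, and it depends neither on $b$ nor on the observed rewards. A sequence of contexts is \emph{$\eps$-wide} if each term has width more than $\eps$ given the preceding terms. The function has \emph{complexity} $D\ge1$ if, for all $\eps\in[1/T,1]$, every $\eps$-wide sequence of length at most $T$ has length at most $D/\eps^2$.

We identify a set of steps with the multiset of its contexts. Put $H_{t,a}=\{i<t:a\in A_i\}$ and $w_{t,a}=w(s_t;H_{t,a})$. Let $U_{t,a}$ be indices computed from the history and $s_t$. Step $t$ is \emph{good} if
\begin{equation}\label{eq:good}
0\le U_{t,a}-\mu_a(s_t)\le w_{t,a}\qquad\text{for all }a .
\end{equation}
The indices have complexity $D$ if, for some width function of complexity $D$, the expected number of steps that are not good is at most $1$.

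In the \emph{linear model}, $\mu_a(s)=\ip{\theta_a}{x(s)}$ with known features $x(s)$ in a Hilbert space, scaled so that $\|\theta_a\|\le1$. Let $\Gamma\ge1$ be an upper bound on $\log\det(I+\sum_{s\in B}x(s)x(s)^\top)$ over all $|B|\le T$. In dimension $d$ with $\|x(s)\|\le\Lambda$, we can take $\Gamma=O(d\log(2+T\Lambda))$.

\begin{proposition}\label{prop:D}
The usual upper confidence bounds have complexity
\begin{itemize}
\item[(a)] $D=O(|\cS|\log(kT))$ for arbitrary means on a finite set $\cS$;
\item[(b)] $D=O(\Gamma^2+\Gamma\log(kT))$ in the linear model;
\item[(c)] $D=O(d_E\log(kT\mathcal N))$ if all $\mu_a$ lie in a known class $\cF$ of $[0,1]$-valued functions with eluder dimension $d_E$ and sup-norm covering number $\mathcal N$, both at scale $1/T$.
\end{itemize}
\end{proposition}

\paragraph{Complexity of the constraints.}
A vector $c$ \emph{conforms} to $c'$ if $c_ac'_a>0$ whenever $c_a\ne0$. A set $\cC$ has \emph{exchange number} at most $\kappa\ge1$ if, for all $p,q\in\cC$, we can write $p-q$ as a finite sum $\sum_jc^j$ such that
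\begin{itemize}
\item each $c^j$ conforms to $p-q$ and has at most $\kappa$ positive and at most $\kappa$ negative coordinates;
\item $q+\sum_{j\in J}c^j\in\cC$ for every subset $J$ of the indices.
\end{itemize}
Every set has exchange number at most $k$, using a single term. Group constraints do better. Recall that groups are \emph{laminar} if any two are nested or disjoint.

\begin{proposition}\label{prop:kappa}
The set \eqref{eq:groups} has exchange number at most $g+1$. For laminar groups, and for the simplex, it has exchange number $1$.
\end{proposition}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Source} & \textbf{Users} & \textbf{Constraints} & \textbf{Regret}\\ \hline
\cite{CKSV} & one type, gap $\gamma$ & polytope & $\tilde O(k^3/\gamma)$\\
\cite{HGLS} & one type & polytope & $O(\log T)$, gap-dependent\\
\cite{HGLS} & one type & interior ball & $O(\log^2T)$\\
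\cite{GZ,BB,SZ} & margin and diversity & none & $\mathrm{polylog}(T)$\\ \hline
Theorem \ref{thm:main} & any population & any convex sets & $\tilde O(\kappa kd^2/\sigma)$, smoothed\\
Theorem \ref{thm:prune} & any population & any convex sets & $\tilde O(k^3d/\sigma)$, smoothed\\ \hline
\end{tabular}
\caption{Polylogarithmic regret bounds. The last three rows are for linear rewards in dimension $d$. The notation $\tilde O$ hides logarithmic factors.}
\end{table}

\section{Other Related Work}
The closest work on the model of \cite{CKSV} is by Hadiji, Gerchinovitz, Loubes and Stoltz \cite{HGLS}. For one user type they analyze the rule in Algorithm \ref{alg:ucb}. They prove logarithmic or bounded regret for polytopes. They also show that a ball in the interior of the simplex admits regret $O(\log^2T)$, and they point out that observing the displayed item is what makes this possible. Bounds of order $\sqrt T$ for the same feedback appear in \cite{ECMR}.

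Without constraints, Algorithm \ref{alg:ucb} is LinUCB with a separate parameter for each item \cite{LCLS,APS}, or its version for general classes \cite{RVR}. Logarithmic regret is known under a uniform gap \cite{APS,FRSX}. It is also known under a margin condition combined with a diversity condition, which asks that the features be well conditioned on the users for whom an item is optimal \cite{GZ,BB}. Song and Zhou \cite{SZ} analyze LinUCB itself under such conditions. These results have fewer logarithmic factors than ours, but their constants depend on the population. We know of no earlier polylogarithmic bound that is uniform over populations.

Smoothed analysis is due to Spielman and Teng \cite{ST}. Its earlier uses for linear contextual bandits perturb the \emph{contexts} afresh at every step, and give regret $\tilde O(\sqrt T)$ for the greedy rule \cite{KMRWW} and Bayesian regret $\tilde O(T^{1/3})$ \cite{RSVW}. We perturb only $k$ numbers. Polylogarithmic Bayesian regret without contexts goes back to Lai \cite{Lai}; see also \cite{AKKCS}. Freezing all offsets but one and studying the resulting thresholds is the idea behind the isolation lemma \cite{MVV}. Wide sequences come from the eluder argument of \cite{RVR}, and the leave-one-out count in Section \ref{sec:prune} is a form of backwards analysis \cite{Seidel}.

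\section{Algorithmic Results}
We analyze two algorithms. Both satisfy the constraints exactly at every step. The first applies to all the classes in Proposition \ref{prop:D} and solves one LP per step.

\begin{theorem}\label{thm:main}
Suppose that every $\cC_s$ has exchange number at most $\kappa$ and that the indices have complexity $D$. On every $\sigma$-smoothed instance, \UCB{} satisfies
\[
\E[\Reg]\le 14k+\frac{64\,\kappa\,kD\log_2^4T}{\sigma}.
\]
\end{theorem}

For comparison, the standard worst-case bound for this algorithm is $O(\sqrt{kDT})$ when one item is displayed. Theorem \ref{thm:main} also has a consequence for individual instances, with no perturbation.

\begin{corollary}\label{cor:ae}
Fix any distribution of i.i.d.\ contexts, any constraint sets, and bounded features $x(s)\in\mathbb R^d$ whose first coordinate is $1$. Let rewards be Bernoulli, and let $\Theta$ be the set of $\theta$ with $\|\theta\|\le1$ and $\ip{\theta}{x(s)}\in[0,1]$ for all $s$. For Lebesgue-almost every $(\theta_1,\dots,\theta_k)\in\Theta^k$, \UCB{} with the LinUCB indices has expected regret $O(\log^8T)$. The constant depends on the instance.
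\end{corollary}

The second algorithm replaces $\Gamma^2$ by $\Gamma$, at a cost in $k$ and in running time.

\begin{theorem}\label{thm:prune}
On every $\sigma$-smoothed instance of the linear model, \PRUNE{} satisfies
\[
\E[\Reg]=O\Big(\frac{k^3\,\Gamma\log^3(kT)}{\sigma}\Big).
\]
At each step it solves $O(k\log^2(kT))$ LPs over $\cC_s$ with added linear inequalities.
\end{theorem}

The last theorem describes what cannot be improved. Its lower bounds use the simplex as the constraint set and standard Gaussian noise.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(a)] Let $k\ge2$, $\sigma\le1/3$ and $T\ge kd/\sigma^2$. Every algorithm has expected regret at least $kd/(128\sigma)$ on some $\sigma$-smoothed instance with i.i.d.\ contexts and $|\cS|=d$.
\item[(b)] If the contexts are an arbitrary fixed sequence, \UCB{} has expected regret
\[
O\big(kD^{2/3}(\kappa T/\sigma)^{1/3}\big)
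\]
on $\sigma$-smoothed instances. In this setting every algorithm has expected regret $\Omega(T^{1/3})$ on a linear instance with $k=d=2$ and $\sigma=1/4$.
\end{itemize}
\end{theorem}

Thus, over instances with laminar groups and finitely many user types, the optimal smoothed regret is $\tilde\Theta(k|\cS|/\sigma)$ once $T\ge k|\cS|/\sigma^2$. An instance with $d$ types is linear with $x(s)=\sqrt d\,e_s$. So for fixed $k$, Theorem \ref{thm:prune} is also optimal in $d$ and $\sigma$ up to logarithms.

\begin{algorithm}[t]
\caption{\UCB}\label{alg:ucb}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE See $s_t$ and compute the indices $U_t=(U_{t,a})_{a\in[k]}$.
\STATE Play $p^t\in\arg\max_{p\in\cC_{s_t}}\ip{U_t}{p}$ and record the rewards of the displayed items.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\UCB.}
Fix an item and a scale $\eps$. The item can be displayed with width above $\eps$ only $D/\eps^2$ times. If all these displays went to users for whom it is worse by about $\eps$, the regret would be $D/\eps$.

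Now slide the offset of the item upward. The set of users who should see it grows, and showing it to them uses up more and more of the budget $D/\eps^2$. Users within $\eps$ of a tie correspond to an interval of offsets of length about $\eps$. A randomly placed interval accounts for only an $\eps/\sigma$ fraction of the budget. This suggests a regret of $\eps\cdot(\eps/\sigma)\cdot D/\eps^2=D/\sigma$ per scale.

There are two difficulties. First, the users who should see the item must arrive no later than the nearly indifferent ones. Exchangeability lets us arrange this. Second, other items may displace the item, so that it misses some of its free observations. We build a potential that each missing observation changes by at most one, and we charge these observations to the regret itself.

\begin{algorithm}[t]
\caption{\PRUNE}\label{alg:prune}
\begin{algorithmic}[1]
\FOR{epochs $j=0,1,\dots$ and steps $2^j\le t<2^{j+1}$ with $t\le T$}
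\STATE See $s_t$ and compute $\cP_j(s_t)$ from the data of the completed epochs.
\STATE Draw $\xi_t\in[k]$ uniformly and play $p^t\in\arg\max_{p\in\cP_j(s_t)}p_{\xi_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{\PRUNE.}
The algorithm uses nested sets $\cC_s=\cP_0(s)\supseteq\cP_1(s)\supseteq\cdots$, computed only when $s$ arrives. Put
\[
V_B=I+\sum_{s\in B}x(s)x(s)^\top,\qquad \beta=1+\sqrt{2\log(2kT^3)},\qquad w(s;B)=\min\{1,\beta\|x(s)\|_{V_B^{-1}}\}.
\]
Let $B_a$ be the set of steps of epoch $j$ at which $a$ was displayed. Let $\hat\mu_a(s)$ be the ridge regression prediction from $B_a$ alone, clipped to $[0,1]$, and let $w_a(s)=w(s;B_a)$. For a set $\cP$, define
\[
\rho(\cP)=\sum_a w_a(s)\Big(\max_{p\in\cP}p_a-\min_{p\in\cP}p_a\Big),\qquad
\cP'=\Big\{p\in\cP:\ip{\hat\mu(s)}{p}\ge\max_{q\in\cP}\ip{\hat\mu(s)}{q}-\rho(\cP)\Big\}.
\]
Start from $\cP=\cP_j(s)$. If $\rho(\cP)\le2\rho(\cP')+2/T$, set $\cP_{j+1}(s)=\cP'$. Otherwise repeat with $\cP'$ in place of $\cP$. Initially $\rho\le k$, and each repetition halves it, so there are $O(\log(kT))$ repetitions. Each takes $O(k)$ LPs, which gives the count in Theorem \ref{thm:prune}.

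\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
\paragraph{Notation.}
Let $R=\E[\Reg]$ and $L=\lfloor\log_2T\rfloor$. The \emph{scales} are $\eps\in\{2^{-1},\dots,2^{-L}\}$, and a width in $(\eps,2\eps]$ has scale $\eps$. A width with no scale is at most $2^{-L}<2/T$.

Let $\pi_a(s,z)\in[0,1]$ be the right derivative of the convex function $z\mapsto h_s(\mu(s)+ze_a)$. It is an optimal exposure of item $a$ when its mean is raised by $z$. It is nondecreasing in $z$, and it depends on $b_a$ and $z$ only through $b_a+z$. If $p^\star$ is optimal at $s$, then $p^\star_a$ is a subgradient at $0$, so
\begin{equation}\label{eq:sandwich}
\pi_a(s,-z)\le p_a^\star\le\pi_a(s,z)\qquad\text{for all } z>0.
\end{equation}

For the analysis only, draw $v_{t,a}$ uniformly from $[0,p^t_a]$ if $a\in A_t$, and uniformly from $(p^t_a,1]$ otherwise. Then $a\in A_t$ exactly when $v_{t,a}\le p_a^t$. Given $b$, all the contexts, and everything that precedes the draw of $A_t$, the variable $v_{t,a}$ is uniform on $[0,1]$. Hence, for each fixed $a$, the variables $v_{1,a},\dots,v_{T,a}$ are i.i.d.\ and independent of $(b,s_1,\dots,s_T)$. Define
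\[
I_a(z)=\{t\le T: v_{t,a}\le\pi_a(s_t,z)\}.
\]
These are the steps at which an optimal policy would display $a$ if its offset were $b_a+z$. The set grows with $z$. For a number $K>0$ chosen later, define the \emph{marginal} and the \emph{missed} steps
\begin{align*}
M_{a,\eps}&=\{t\in I_a(K\eps)\setminus I_a(-K\eps):\ a\in A_t,\ w_{t,a}>\eps\},\\
X_{a,\eps}&=\{t\in I_a(-K\eps):\ a\notin A_t\}.
\end{align*}

\paragraph{Technical lemmas.}
The first lemma says that an exposure outside the range in \eqref{eq:sandwich} has a proportional loss.

\begin{lemma}\label{lem:dev}
Let $p\in\cC_s$ have loss $r$ at $s$. For every item $a$ and real $z$,
\begin{equation}\label{eq:one}
z\,(p_a-\pi_a(s,z))\le r .
\end{equation}
If $z_1,\dots,z_k$ are all nonnegative or all nonpositive, then
\begin{equation}\label{eq:all}
\sum_a\big(z_a(p_a-\pi_a(s,z_a))\big)^+\le\kappa r .
\end{equation}
\end{lemma}
\begin{proof}
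Write $\mu=\mu(s)$. By the definition of $h_s$ and by convexity,
\[
h_s(\mu)-r+zp_a\le h_s(\mu+ze_a)\le h_s(\mu)+z\pi_a(s,z).
\]
This gives \eqref{eq:one}. Next let $p^\star$ be optimal, and write $p-p^\star=\sum_jc^j$ as in the definition of the exchange number. The numbers $r^j=-\ip{\mu}{c^j}$ sum to $r$. They are nonnegative because $p^\star+c^j\in\cC_s$.

Let $J_a=\{j:c^j_a\neq0\}$. The point $p^\star+\sum_{j\in J_a}c^j$ lies in $\cC_s$, has coordinate $a$ equal to $p_a$, and has loss $\sum_{j\in J_a}r^j$. By \eqref{eq:one}, this loss bounds term $a$ of \eqref{eq:all}. Suppose that the $z_a$ are nonnegative. If term $a$ is positive, then $p_a>p^\star_a$ by \eqref{eq:sandwich}, so $c^j_a>0$ for all $j\in J_a$. Each $r^j$ is therefore counted at most $\kappa$ times. The nonpositive case is symmetric.
\end{proof}

\begin{lemma}\label{lem:reduce}
For any order of arrivals,
\begin{equation}\label{eq:reduce}
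R\le3k+2\sum_{a,\eps}\eps\,\E|M_{a,\eps}|+\frac{2\kappa}{K}R .
\end{equation}
Moreover, $\eps\sum_a\E|X_{a,\eps}|\le\kappa R/K$ for every scale $\eps$.
\end{lemma}
\begin{proof}
Consider a good step $t$, and let $p^\star$ be optimal at $s_t$. Since $\ip{U_t}{p^t-p^\star}\ge0$, \eqref{eq:good} gives
\[
r_t\le\ip{U_t-\mu(s_t)}{p^t-p^\star}\le\sum_aw_{t,a}(p^t_a-p^\star_a)^+ .
\]
Items whose width has no scale contribute at most $2k/T$. For any other item, let $\eps_a$ be the scale of $w_{t,a}$ and let $\pi_a^\pm=\pi_a(s_t,\pm K\eps_a)$. By \eqref{eq:sandwich},
\[
(p^t_a-p^\star_a)^+\le m_a+(p^t_a-\pi_a^+)^+,\qquad\text{where } m_a=\big(\min\{p^t_a,\pi^+_a\}-\pi^-_a\big)^+ .
\]
Apply \eqref{eq:all} with $z_a=K\eps_a$ for these items and $z_a=0$ for the rest. We get
\[
r_t\le\frac{2k}{T}+2\sum_a\eps_am_a+\frac{2\kappa}{K}r_t .
\]
Just before $A_t$ is drawn, $m_a$ is the conditional probability that $t\in M_{a,\eps_a}$. Steps that are not good add at most $k$ to $R$. Summing over $t$ proves \eqref{eq:reduce}.

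Likewise, the conditional probability that $t\in X_{a,\eps}$ is $(\pi_a(s_t,-K\eps)-p^t_a)^+$. By \eqref{eq:all} with every $z_a=-K\eps$, these probabilities sum over $a$ to at most $\kappa r_t/(K\eps)$. This holds whether or not the step is good, which proves the second claim.
\end{proof}

The next lemma builds the potential. It measures how much is left to learn at scale $\eps$.

\begin{lemma}\label{lem:potential}
Fix a scale $\eps$ and the contexts $s_1,\dots,s_T$. There is a function $\Phi$ from subsets of $[T]$ to $[0,D/\eps^2]$ such that
\begin{itemize}
\item[(i)] if $B\subseteq B_1$, then $\Phi(B_1)\le\Phi(B)\le\Phi(B_1)+|B_1\setminus B|$;
\item[(ii)] if $t\notin B$ and $w(s_t;B)>\eps$, then $\Phi(B\cup\{t\})\le\Phi(B)-1$.
\end{itemize}
It is determined by $w$, $\eps$ and the contexts, and its definition commutes with relabeling the steps.
\end{lemma}
\begin{proof}
Let $\lambda(B)$ be the largest $n$ for which there are distinct $t_1,\dots,t_n\in[T]\setminus B$, in any order, with $w(s_{t_i};B\cup\{t_1,\dots,t_{i-1}\})>\eps$ for all $i$. Since $w$ is monotone, $\lambda$ is nonincreasing. Also $\lambda(\emptyset)\le D/\eps^2$. Define
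\[
\Phi(B)=\max_{B'\subseteq B}\big(\lambda(B')-|B\setminus B'|\big).
\]
Then $0\le\lambda(B)\le\Phi(B)\le D/\eps^2$.

For (i), let $B'$ attain $\Phi(B_1)$. Using $B'\cap B$ for $B$ gives at least the same value, so $\Phi(B_1)\le\Phi(B)$. Conversely, a set that attains $\Phi(B)$ can be used for $B_1$ at an extra cost of $|B_1\setminus B|$.

For (ii), let $B'$ attain $\Phi(B\cup\{t\})$. If $t\notin B'$, using $B'$ for $B$ lowers the cost by one. If $t\in B'$, then $w(s_t;B'\setminus\{t\})>\eps$, so $t$ can be placed in front of a longest sequence for $B'$. Hence $\lambda(B'\setminus\{t\})\ge\lambda(B')+1$, and using $B'\setminus\{t\}$ for $B$ leaves the cost unchanged.
\end{proof}

\begin{lemma}\label{lem:slide}
Fix $a$ and $\eps$. Let $Q\subseteq[T]$ be a random set such that $(Q,(s_t,v_{t,a})_{t\le T})$ is independent of $b$. Then
\[
\E\big[\Phi(I_a(-K\eps)\cap Q)-\Phi(I_a(K\eps)\cap Q)\big]\le\frac{2KD}{\sigma\eps}.
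\]
\end{lemma}
\begin{proof}
Condition on $Q$, on $(s_t,v_{t,a})_t$, and on all offsets except $b_a$. Then $\Phi(I_a(z)\cap Q)=\varphi(b_a+z)$ for a fixed nonincreasing function $\varphi:\mathbb R\to[0,D/\eps^2]$. The conditional density of $b_a$ is at most $1/\sigma$, and
\[
\int_{\mathbb R}\big(\varphi(y-K\eps)-\varphi(y+K\eps)\big)\,dy=2K\eps\,\big(\varphi(-\infty)-\varphi(\infty)\big)\le\frac{2KD}{\eps}.\qedhere
\]
\end{proof}

The last lemma is the only place in this proof where we use exchangeability.

\begin{lemma}\label{lem:key}
For every $a$ and $\eps$,
\[
\E|M_{a,\eps}|\le2+L\Big(\E|X_{a,\eps}|+\frac{2KD}{\sigma\eps}\Big).
\]
\end{lemma}
\begin{proof}
Write $M=M_{a,\eps}$, $X=X_{a,\eps}$ and $I^\pm=I_a(\pm K\eps)$. Give step $t$ an arrival time $\tau_t$, where $\tau_1<\dots<\tau_T$ are the order statistics of $T$ uniform points in $[0,1]$, independent of everything else. In expectation, fewer than two steps have $\tau_t\le2^{-L}$. For $q\in\{2^{-1},\dots,2^{-L}\}$, define the old and the new steps
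\[
O=\{t:\tau_t\le q\},\qquad N=\{t:q<\tau_t\le2q\}.
\]
It suffices to prove that $\E|M\cap N|\le\E|X|+2KD/(\sigma\eps)$ for each $q$.

Let $B=(I^-\cap O)\setminus X$. Item $a$ was displayed at every step of $B$ and of $M$. Add the steps of $M\cap N$ to $B$ in increasing order. When $t$ is added, the current set is contained in $H_{t,a}$, so the width of $s_t$ given that set is at least $w_{t,a}>\eps$. By Lemma \ref{lem:potential}(ii), each addition lowers $\Phi$ by at least one. The final set is contained in
\[
Y=(I^-\cap O)\cup\big((I^+\setminus I^-)\cap N\big).
\]
By Lemma \ref{lem:potential}(i),
\begin{equation}\label{eq:drop}
|M\cap N|\le\Phi(B)-\Phi(Y)\le|X|+\Phi(I^-\cap O)-\Phi(Y).
\end{equation}

The pairs $(s_t,v_{t,a})$ are exchangeable and independent of $b$. Relabel the steps by an independent uniform permutation. By exchangeability, the relabeled pairs and $b$ are jointly independent of the permutation. So given the relabeled pairs and $b$, the relabeled arrival times are i.i.d.\ uniform. This conditioning fixes $\Phi$, $I^-$ and $I^+$. Each element of $I^+$ then belongs to $Y$ independently with probability $q$, and the same is true of $I^+\cap O$. Therefore $\E\Phi(Y)=\E\Phi(I^+\cap O)$. Take expectations in \eqref{eq:drop} and apply Lemma \ref{lem:slide} with $Q=O$.
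\end{proof}

\paragraph{Completing the proof.}
The $L$ scales sum to less than $1$. By Lemma \ref{lem:key} and the second part of Lemma \ref{lem:reduce},
\[
\sum_{a,\eps}\eps\,\E|M_{a,\eps}|\le2k+L^2\Big(\frac{\kappa R}{K}+\frac{2KkD}{\sigma}\Big).
\]
Substituting in \eqref{eq:reduce} gives
\[
R\le7k+\frac{2\kappa(L^2+1)}{K}R+\frac{4L^2KkD}{\sigma}.
\]
Take $K=8\kappa L^2$. The coefficient of $R$ on the right is at most $1/2$, and $R\le kT$ is finite. Hence $R\le14k+64\kappa kDL^4/\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:prune}}\label{sec:prune}
We keep the notation above and take $K=32k$. Inequality \eqref{eq:one} and Lemmas \ref{lem:potential} and \ref{lem:slide} do not depend on the algorithm. For any sequence of at most $T$ contexts, with $B_i$ the terms preceding the $i$th, the identity $\det(V+xx^\top)=(1+\|x\|_{V^{-1}}^2)\det V$ gives
\begin{equation}\label{eq:ell}
\sum_i\min\big\{1,\|x(s_i)\|^2_{V_{B_i}^{-1}}\big\}\le2\Gamma .
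\end{equation}
So the width function of \PRUNE{} has complexity $D=2\beta^2\Gamma$.

\paragraph{The estimates are accurate.}
Given $b$ and all contexts, the displays in an epoch are independent of the noise in that epoch. Condition on these displays as well. The error of the ridge prediction at $s$ consists of a bias of at most $\|x(s)\|_{V_{B_a}^{-1}}$ and a subgaussian term with variance proxy at most $\|x(s)\|^2_{V_{B_a}^{-1}}$. Hence $|\hat\mu_a(s)-\mu_a(s)|\le w_a(s)$ with probability at least $1-1/(kT^3)$.

Let $\mathcal V_t$ be the event that this bound holds for all items, all epochs completed before $t$, and all $s\in\{s_1,\dots,s_t\}$. It fails with probability at most $1/T$. These failures and the first step together contribute at most $2k$ to the regret.

\paragraph{The loss at one step.}
Let $t$ be in epoch $j+1$, put $s=s_t$, and assume $\mathcal V_t$. During a pruning, $|\ip{\hat\mu(s)-\mu(s)}{p-q}|\le\rho(\cP)$ for all $p,q\in\cP$. So optimal points are never removed, and every point of $\cP'$ has loss at most $2\rho(\cP)$. Let $\bar r$ be the largest loss in $\cP_{j+1}(s)$. By the stopping rule,
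\[
\bar r\le4\rho(\cP_{j+1}(s))+4/T .
\]
Put
\[
\bar p_a(s)=\max_{p\in\cP_j(s)}p_a,\qquad m_{a,\eps}=\big(\min\{\bar p_a(s),\pi_a(s,K\eps)\}-\pi_a(s,-K\eps)\big)^+ .
\]
By \eqref{eq:one} with $z=\pm K\eps$, coordinate $a$ varies over $\cP_{j+1}(s)$ by at most $m_{a,\eps}+2\bar r/(K\eps)$. Use this with $\eps$ equal to the scale of $w_a(s)$. Writing $Z=\sum_{a,\eps}\eps\, m_{a,\eps}\mathbf 1\{w_a(s)>\eps\}$, we get $\rho(\cP_{j+1}(s))\le2k/T+2Z+4k\bar r/K$. Since $K=32k$,
\begin{equation}\label{eq:step}
r_t\le\bar r\le24k/T+16Z .
\end{equation}

\paragraph{A leave-one-out count.}
Fix $a$ and $\eps$. Let $J$ consist of $t$ and the $2^j$ steps of epoch $j$. Define
\[
J^\pm=\{i\in J:\xi_i=a\}\cap I_a(\pm K\eps),\qquad M=\{i\in J^+\setminus J^-:v_{i,a}\le\bar p_a(s_i)\}.
\]
Call $i$ \emph{isolated} if $i\in M$ and $w(s_i;(J^-\cup M)\setminus\{i\})>\eps$. Add the isolated steps to $J^-$ one at a time. By Lemma \ref{lem:potential}, their number is at most $\Phi(J^-)-\Phi(J^+)$. By Lemma \ref{lem:slide}, its expectation is at most $2KD/(\sigma\eps)$.

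Given $b$ and the history before epoch $j$, the function $\bar p_a$ is fixed and the triples $(s_i,v_{i,a},\xi_i)_{i\in J}$ are exchangeable. So $t$ is isolated with probability at most $2KD/(\sigma\eps2^j)$.

On $\mathcal V_t$, item $a$ was displayed at every $i\in(J^-\cup M)\setminus\{t\}$. Indeed, $p^i_a=\bar p_a(s_i)$ at such a step. Moreover $\pi_a(s_i,-K\eps)\le\bar p_a(s_i)$ by \eqref{eq:sandwich}, because $\cP_j(s_i)$ contains an optimal point. Thus the three events $\mathcal V_t$, $w_a(s_t)>\eps$ and $t\in M$ together imply that $t$ is isolated. The first two are determined before $\xi_t$ is drawn, and the third then has conditional probability $m_{a,\eps}/k$. Hence
\[
\E\big[\mathbf 1_{\mathcal V_t}\,\eps\,m_{a,\eps}\mathbf 1\{w_a(s_t)>\eps\}\big]\le\frac{2kKD}{\sigma2^j},
\qquad\text{so}\qquad
\E[\mathbf 1_{\mathcal V_t}Z]\le\frac{64k^3DL}{\sigma2^j}.
\]
Sum \eqref{eq:step} over the at most $2^{j+1}$ steps of epoch $j+1$, and then over $0\le j<L$. We obtain $R\le26k+2048k^3DL^2/\sigma$. Bounded means force $\sigma\le1$, and the theorem follows. \qed

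\subsection{Proof of Theorem \ref{thm:lower}}
The lower bounds use the standard divergence decomposition and testing inequalities; see \cite[Chapters 14 and 15]{LS}.

\paragraph{Part (a).}
Let the contexts be uniform on $[d]$ and the offsets independent and uniform on $[0,\sigma]$. Choose items $a^\star(s)$ independently and uniformly, and put $f_a(s)=2\sigma\mathbf 1\{a=a^\star(s)\}$. Displaying any other item at $s$ loses at least $\sigma$.

Fix $t\le kd/(16\sigma^2)$. Condition on $b$, on $s_t=s$, and on $a^\star(s')$ for all $s'\ne s$. Let $P_a$ be the law of the interaction up to the display at step $t$ when $a^\star(s)=a$. Let $P_0$ be this law when no item has a bonus at $s$. Then $\mathrm{KL}(P_0\|P_a)=2\sigma^2n_a$, where $n_a$ is the expected number of earlier displays of $a$ at $s$ under $P_0$. Since $\sum_an_a\le t/d$, the inequalities of Pinsker and Jensen give
\[
\frac1k\sum_aP_a(A_t=\{a\})\le\frac1k+\sqrt{\frac{\sigma^2t}{kd}}\le\frac34 .
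\]
Averaged over $a^\star$, the regret is therefore at least $\frac\sigma4\lfloor kd/(16\sigma^2)\rfloor\ge kd/(128\sigma)$. Some fixed $a^\star$ attains this.

\paragraph{Part (b), upper bound.}
Take $K=4\kappa$ in \eqref{eq:reduce}. The steps of $M_{a,\eps}$ form an $\eps$-wide sequence, so $|M_{a,\eps}|\le D/\eps^2$. The integral in Lemma \ref{lem:slide}, applied to $T-|I_a(z)|$, also gives $\E|M_{a,\eps}|\le2K\eps T/\sigma$. Hence
\[
R\le6k+4k\sum_\eps\min\Big\{\frac D\eps,\frac{8\kappa T\eps^2}{\sigma}\Big\}=O\big(kD^{2/3}(\kappa T/\sigma)^{1/3}\big).
\]

\paragraph{Part (b), lower bound.}
Let $b_1,b_2$ be independent and uniform on $[0,1/4]$. Put
\[
s_t=1-t/T,\qquad\mu_1(s)=\tfrac14+b_1,\qquad\mu_2(s)=\tfrac34s+b_2 .
\]
Condition on $b_2$, and let $R(y)$ be the expected regret when $\mu_1=y$. Let $T$ be large, $\delta=T^{-1/3}$ and $y\in[1/4,1/2-3\delta]$. The interval $W$ of steps with $\mu_2(s_t)\in[y+\delta,y+2\delta]$ has at least $\delta T$ elements.

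When $\mu_1=y$, each display of item $1$ up to the end of $W$ loses at least $\delta$. So the divergence from this instance to the one with $\mu_1=y+3\delta$, up to that step, is at most $\frac92\delta R(y)$. Displaying item $1$ on at least half of $W$ loses at least $\delta^2T/2$ in the first instance. Failing to do so loses at least as much in the second. Since $\delta^2T=1/\delta$, the Bretagnolle--Huber inequality gives
\[
R(y)+R(y+3\delta)\ge\frac1{4\delta}\exp\big(-\tfrac92\delta R(y)\big).
\]
The left side is thus $\Omega(1/\delta)$, whether or not $R(y)\ge1/\delta$. Integrating over $y$ completes the proof. \qed

\subsection{Proofs of Proposition \ref{prop:D} and Corollary \ref{cor:ae}}
In each case we truncate the index at $1$.

\paragraph{Finitely many types.}
Suppose that $a$ has been displayed $n$ times at context $s_t$. Its index is the empirical mean plus $\sqrt{2\log(4kt^3)/n}$, or $1$ if $n=0$. By a union bound over $a$ and $n$, step $t$ is good with probability at least $1-1/(2t^2)$, for the width $\min\{1,\sqrt{8\log(4kT^3)/n}\}$. Each context occurs at most $1+8\log(4kT^3)/\eps^2$ times in an $\eps$-wide sequence.

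\paragraph{Linear model.}
Let $V=V_{H_{t,a}}$, let $\hat\theta_a$ be the ridge estimate, and put $\beta_{t,a}=1+\sqrt{\log\det V+2\log(2kt^2)}$. The LinUCB index is $\ip{\hat\theta_a}{x(s_t)}+\beta_{t,a}\|x(s_t)\|_{V^{-1}}$. By \cite[Theorem 2]{APS}, or \cite{AY} in a Hilbert space, $\|\hat\theta_a-\theta_a\|_V\le\beta_{t,a}$ with probability at least $1-1/(2kt^2)$. So we may use the width $\min\{1,2\bar\beta\|x(s)\|_{V_B^{-1}}\}$ with $\bar\beta=1+\sqrt{\Gamma+2\log(2kT^2)}$. By \eqref{eq:ell}, its complexity is $8\bar\beta^2\Gamma$.

\paragraph{General classes.}
Write $\|f\|_B^2=\sum_{s\in B}f(s)^2$. By \cite[Proposition 2]{RVR}, there is $\zeta=O(\log(kT\mathcal N))$ such that, with probability at least $1-1/T$, the least squares estimates satisfy $\|\hat\mu_a-\mu_a\|^2_{H_{t,a}}\le\zeta$ for all $a$ and $t\le T$. The index is the largest value at $s_t$ of a function of $\cF$ in this ball around $\hat\mu_a$. Use the width
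\[
w(s;B)=\sup\{f(s)-f'(s):f,f'\in\cF,\ \|f-f'\|_B^2\le4\zeta\}.
\]
For $\eps\ge1/T$, the eluder dimension $d_E$ bounds the length of any list in which each term $s$ has a pair $f,f'\in\cF$ with $f(s)-f'(s)>\eps$ and squared distance at most $\eps^2$ on the preceding terms. Distribute an $\eps$-wide sequence, in order, among $\lceil4\zeta/\eps^2\rceil$ lists. The pair that witnesses the width of the next term has squared distance at most $\eps^2$ on some list, and we append the term to that list. Each list has at most $d_E$ terms, so $D=(4\zeta+1)d_E$ suffices. \qed

\paragraph{Almost every instance.}
The LinUCB indices do not depend on $T$. Let $R_T(\theta)$ be the expected regret at $\theta\in\Theta^k$, which is nondecreasing in $T$. Fix all coordinates except the $k$ intercepts. Since $\Theta$ is convex, the intercepts range over a product of intervals. If this product has positive volume, uniform intercepts give a $\sigma$-smoothed instance for some $\sigma>0$.

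By Theorem \ref{thm:main} with $\kappa=k$ and $D=O(\log^2T)$, the average of $R_{2^j}$ over the intercepts is $O(j^6)$. So $\sum_{j\ge1}j^{-8}R_{2^j}(\theta)$ has a finite average, and it is finite for almost all intercepts. By Fubini's theorem it is finite for almost all $\theta\in\Theta^k$. Monotonicity in $T$ gives the corollary. \qed

\subsection{Group Constraints}
We prove Proposition \ref{prop:kappa}. Extend each $c\in\mathbb R^k$ with $\sum_ac_a=0$ by its $g$ group sums. The extended vectors form a subspace of $\mathbb R^{k+g}$ of codimension $g+1$. Suppose that the extension of $p-q$ is written as a sum of vectors of this subspace that conform to it. Adding any subset of them to $q$ leaves each coordinate and each group sum between its values at $q$ and at $p$. So the result satisfies \eqref{eq:groups}.

Every vector in a subspace is a sum of conforming vectors of minimal support in that subspace \cite{Rock}. Here such a vector has at most $g+2$ nonzero coordinates. Its first $k$ coordinates sum to zero and are not all zero, so at most $g+1$ of them have the same sign.

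For laminar groups, form the inclusion tree with root $[k]$ and the items as leaves. Let the edge above a node $G$ carry the signed flow $\sum_{a\in G}(p_a-q_a)$. Flow is conserved at every internal node, so it splits into leaf-to-leaf paths that follow its direction on every edge. Each path is the extension of a positive multiple of some $e_a-e_{a'}$, and it conforms to the extension of $p-q$. Thus $\kappa=1$. \qed

\section{Conclusion}
For any population arriving in random order and any convex per-user constraints, optimism learns the best fair feed at polylogarithmic cost on all but a small set of instances. The role that earlier bounds gave to the gap, or to margin and diversity constants, is played by the precision $\sigma$ of $k$ offsets.

Our bounds average over these offsets, and they do not improve the worst case. We have not optimized the logarithms. We do not know whether the factor $\kappa$ is needed for overlapping groups, or whether one algorithm attains $\tilde O(kd/\sigma)$ in the linear model. It would also be useful to extend the argument to users whose tastes change in response to what they are shown.

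\appendix
\section{Discrimination Metrics Across Users}
Many choices of the bounds $\ell_i,u_i$ guarantee the same value of a discrimination metric, and \cite{CKSV} asks how to optimize over them. Theorem \ref{thm:main} answers this when $\cS$ is finite, the contexts are i.i.d.\ with known frequencies $\mathcal D(s)$, and each mean $\mu_a(s)$ has its own offset.

Consider policies $p(\cdot)$ that display one item and have risk difference at most $\alpha$:
\[
\Big|\sum_{a\in G_i}p_a(s)-\sum_{a\in G_i}p_a(s')\Big|\le\alpha\qquad\text{for all } i,s,s'.
\]
These are exactly the policies that satisfy \eqref{eq:groups} at every $s$ for \emph{some} bounds with $u_i-\ell_i\le\alpha$.

Treat each pair $(s,a)$ as an item in a problem with a single context. Let its constraint set consist of the vectors $(\mathcal D(s)p_a(s))_{s,a}$ given by these policies. Committing to a policy and then serving a random user displays the pair $(s,a)$ with exactly this probability. Apply Theorem \ref{thm:main} with $n=k|\cS|$ items, $\kappa\le n$ and $D=O(\log(nT))$. The policy at every step has risk difference at most $\alpha$, and the expected regret against the best choice of bounds is $O(n^2\log^5(nT)/\sigma)$. The same reduction applies to any metric whose sublevel set is closed and convex, such as the mutual information between the user's type and the displayed group.

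\end{document}
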